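# Reward-Free Exploration for Linear Mixture MDPs with No Dependence on the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing "horizon-free" bounds for linear mixture Markov decision processes (MDPs) still grow polylogarithmically with the horizon $H$. Bounds containing no $H$ at all are known for tabular MDPs, where they are polynomial in the numbers $S$ and $A$ of states and actions. We remove $H$ entirely under linear function approximation, at a cost that is only logarithmic in $SA$. In a time-homogeneous linear mixture MDP of dimension $d$, our algorithm explores without rewards for
$$O\big(d\min\{d,\log SA\}\,\varepsilon^{-2}\big)+\tilde O\big(\mathrm{poly}(d)\log(SA)\,\varepsilon^{-1}\big)$$
episodes, where no hidden factor involves $H$. It returns a model whose trajectory law is $\varepsilon$-accurate in total variation under every history-dependent policy. Planning in this model is therefore near-optimal for every bounded reward, Markovian or not. We also obtain $\sqrt K$ regret that is independent of $H$. A lower bound shows that the dependence on $SA$ is optimal up to a factor $\log\log SA$.

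## 1 Introduction

In reward-free reinforcement learning (RL), an agent first explores an unknown environment and must later plan for rewards that it has not seen (Jin et al., 2020). When the transitions are time-homogeneous and the total reward is at most one, a long episode does not inflate the scale of the problem. One may then hope that it does not increase the number of episodes either.

Two kinds of results support this hope. For linear mixture MDPs, Zhang, Zhang and Gu (2023) showed that $\tilde O(d^2\varepsilon^{-2})$ reward-free episodes suffice, but their bound hides powers of $\log H$. For tabular MDPs with a given reward, Li et al. (2021), Zhang, Ji and Du (2022) and Zhou et al. (2026) removed $H$ completely, but their bounds are at least polynomial in $S$ and $A$.

The two methods do not combine directly. Linear analyses charge for each doubling of a covariance matrix, and there can be $d\log H$ doublings. Tabular analyses avoid the doublings by exploring the state-action pairs one at a time, which gives up generalization. This leaves the following question.

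> *Can the number of episodes be independent of the horizon while retaining the benefit of function approximation in large state and action spaces?*

We show that it can. Our contributions are as follows.

- We give a reward-free algorithm whose sample complexity is independent of $H$ and of all norm bounds. Its leading term is at most $O(d^2\varepsilon^{-2})$, with no logarithmic factor. Its lower-order term is polynomial in $d$ and nearly linear in $\log SA$.
- The algorithm learns the full trajectory law of every policy. As a further consequence, we obtain regret $\tilde O(d^5\sqrt{K\log SA})$ with no dependence on $H$.
- We prove that $\Omega(\varepsilon^{-1}\log\min\{A,H\})$ episodes are necessary even when $d=S=3$. Hence any bound that holds for all horizons must pay a logarithm of the size of the MDP.

**Notation.** We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $\|v\|_\Sigma^2=v^\top\Sigma v$. For distributions, $D(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$ is the squared Hellinger distance. It is convex, $\sqrt D$ is a metric, and $\mathrm{TV}^2\le D\le2\,\mathrm{TV}$. Since $q_i\le2p_i+2(\sqrt{p_i}-\sqrt{q_i})^2$, every $Y\in[0,1]$ satisfies
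$$\mathbb E_qY\le2\,\mathbb E_pY+2D(p,q).\tag{1}$$

## 2 Related Work

**RL with linear function approximation.** Ayoub et al. (2020) studied linear mixture MDPs through value-targeted regression. Regret with only polylogarithmic dependence on $H$ is known for linear mixture MDPs (Zhou and Gu, 2022) and for linear MDPs (Zhang et al., 2024). Wang et al. (2024) obtained such bounds for general model classes using maximum likelihood and Hellinger distances.

**Reward-free RL.** Zhang, Du and Ji (2020) obtained the nearly optimal tabular rate. For linear mixture MDPs, Zhang, Zhou and Gu (2021) and Chen et al. (2022) gave bounds polynomial in $H$. The closest work to ours is Zhang, Zhang and Gu (2023). Like them and Chen et al., we measure uncertainty by a truncated sum along a trajectory.

**Horizon-free RL.** Table 1 lists the most comparable results. Our analysis borrows two ideas from this literature. Stability under relative perturbations of the kernel was used by Li et al. (2021), and earlier by Solan (2003) for stochastic games. The fact that optimal values change slowly with the horizon was used by Zhang et al. (2024) and Zhou et al. (2026).

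| Setting | Work | Reward-free | Episodes, up to logarithms | Dependence on $H$ |
|---|---|---|---|---|
| Tabular | Zhang, Du and Ji (2020) | yes | $S^2A\varepsilon^{-2}$ | polylog |
| Tabular | Li et al. (2021) | no | $(SA)^{O(S)}\varepsilon^{-5}$ | none |
| Tabular | Zhang, Ji and Du (2022) | no | $S^9A^3\varepsilon^{-2}$ | none |
| Tabular | Zhou et al. (2026) | no | $SA\varepsilon^{-2}+S^8A^3\varepsilon^{-1}$ | none |
| Linear mixture | Zhang, Zhang and Gu (2023) | yes | $d^2\varepsilon^{-2}$ | polylog |
| Linear mixture | **Theorem 5.1** | yes | $d\min\{d,\log SA\}\varepsilon^{-2}+d^{10}\log(SA)\varepsilon^{-1}$ | **none** |

*Table 1. Time-homogeneous MDPs with total reward at most one.*

## 3 Preliminaries

The MDP has $S$ states, $A$ actions, a fixed initial state $s_1$, horizon $H$, and an unknown time-homogeneous kernel $P^*$. A *pair* is $x=(s,a)$ and an *edge* is $e=(x,s')$. We write $e\in x$ for the edges leaving $x$. A kernel is a vector $(P_e)\in\mathbb R^N$, where $N=S^2A$.

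Policies may be randomized and history-dependent. We write $\mathbb P_P^\pi$ for the law of the trajectory $\tau=(s_1,a_1,\dots,s_{H+1})$, and $x_h$ and $e_h$ for its pairs and edges.

**Definition 3.1 (Linear mixture MDP).** There are known vectors $\phi_e\in\mathbb R^d$ and an unknown $\theta^*\in\mathbb R^d$ with $P^*_e=\langle\phi_e,\theta^*\rangle$ for every edge $e$.

We assume no bound on $\phi$ or $\theta^*$. Let $W=\{(\langle\phi_e,\theta\rangle)_e:\theta\in\mathbb R^d\}$. We may assume $d=\dim W\le N$. Let $\mathcal P$ be the polytope of kernels in $W$, and let $W_0=\{v\in W:\sum_{e\in x}v_e=0\text{ for all }x\}$. Both have dimension at most $d-1$.

**Assumption 3.2 (Bounded total reward).** A reward is any function $r(\tau)\in[0,1]$. This includes sums $\sum_hr_h(s_h,a_h)$ that lie in $[0,1]$ on every trajectory.

**Trajectory uncertainty.** For a function $q\ge0$ on pairs, put $q(\tau)=\sum_hq(x_h)$ and
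$$U_P^\pi(q)=\mathbb E_P^\pi\big[1-\exp(-q(\tau))\big].$$
This functional is monotone and subadditive, and $U(\lambda q)\le\lambda U(q)$ for $\lambda\ge1$. It lies between $\frac12\mathbb E\min\{1,q(\tau)\}$ and $\mathbb E\min\{1,q(\tau)\}$.

For kernels $P$ and $Q$, we write $D(P,Q)$ for the function $x\mapsto D_x(P,Q)=D(P(\cdot|x),Q(\cdot|x))$. For a vector $n$ of visit counts, $\langle n,q\rangle=\sum_xn(x)q(x)$.

For a compact set $\mathcal C\subseteq\mathcal P$, let $\overline{\mathcal C}_e$ and $\underline{\mathcal C}_e$ be the largest and smallest values of $P_e$ on $\mathcal C$. The *width* of $\mathcal C$ is
$$u_{\mathcal C}(x)=\sum_{e\in x}\Big(\overline{\mathcal C}_e^{1/2}-\underline{\mathcal C}_e^{1/2}\Big)^2.$$
It dominates $D(P,Q)$ for all $P,Q\in\mathcal C$.

We also use $\psi(p,z)=z^2/(p+|z|)$ for $p\ge0$, with $\psi(0,0)=0$. It is increasing in $|z|$ and at most $|z|$. Direct comparison of denominators gives
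$$\tfrac12(\sqrt p-\sqrt{p'})^2\le\psi(p,p'-p)\le4(\sqrt p-\sqrt{p'})^2,\qquad \psi(p,z)\le2\psi(p',z)\ \text{ if }p'\le2p.\tag{2}$$
Consequently, if $P^0$ is a kernel and $|P_e-P_e^0|\le z_e$ for all $P\in\mathcal C$ and $e\in x$, then
$$u_{\mathcal C}(x)\le8\sum_{e\in x}\psi(P^0_e,z_e).\tag{3}$$

## 4 Algorithms

Exploration consists of a warm-up followed by a regression. The warm-up shrinks a confidence set until no policy accumulates much uncertainty. This is the step that removes the horizon. The regression then supplies the $\varepsilon^{-2}$ rate.

**Parameters.** Let $\varepsilon,\delta\in(0,1/2]$, $L=\log\frac{SA}{\varepsilon\delta}$ and $\iota=\log\frac{dL}{\varepsilon\delta}$. We fix a large constant $c_1$, then a small constant $c_0$, and then a large integer $c_2$. All three are absolute. Set
$$\rho=\frac{c_0\varepsilon}d,\quad\alpha=\frac{c_0\rho}{d^4},\quad R=\Big\lceil\frac N{\varepsilon\delta}\Big\rceil^{c_2},\quad\eta=R^{-9},\quad J=\lceil32d^2\log_2R\rceil,\quad m=\Big\lceil\frac{c_2d^2\iota}\alpha\Big\rceil,$$
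$$\delta'=\frac\delta{32dJ},\qquad\beta_0=R^{35},\qquad\beta_i=20d\log\frac{m\beta_{i-1}}{\delta'}\quad(i=1,2).$$
The warm-up uses at most $K_0=3dJm=O(d^{10}L\iota/\varepsilon)$ episodes. We have $d\le N$ and $\beta_2\lesssim d(\iota+\log(c_2/c_0))$. So a large $c_2$ ensures that $R\ge100NK_0/\delta$ and makes $d\beta_2/(m\alpha)$ smaller than any prescribed constant.

> **Algorithm 1**
>
> **Phase I: Exploration.**
> 1. Set $\mathcal C\leftarrow\mathcal P$.
> 2. For $d$ epochs, set $\mathcal C\leftarrow\mathrm{Cover}(\mathcal C,\Pi(\mathcal C))$, where $\Pi(\mathcal C)$ is the set of probes.
> 3. Choose a chart of $\mathcal C$ and run the weighted regression to obtain $\hat P$.
>
> **Phase II: Planning.** Given $r$, return a policy maximizing $\mathbb E^\pi_{\hat P}\,r(\tau)$.

If a required object does not exist, the algorithm stops with an arbitrary output. We now define its components.

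**Clocked policies.** We replace the deadline $H$ by a random clock with few states, a device known from Carr (1998). The clock has a phase in $\{1,\dots,M\}$, initially $1$. After each step the phase independently increases by one with probability $\gamma$. The *run* ends when the phase exceeds $M$, and $T$ denotes its length.

If $H\le2R^6$, we take $M=H$ and $\gamma=1$. Otherwise we take $M=R^6$ and $\gamma=M/((1-R^{-2})H)$.

A *clocked policy* is a deterministic map from (state, phase) to actions. For such a policy, $\tau$ and $U_P^\pi$ refer to the $T$ steps of the run. Each run uses one episode, and the remaining steps are discarded.

**Probes.** Let $\mathcal V$ be the vertex set of $\mathcal P$. Let $\mathcal G$ be the set of *circuits* of $W_0$. These are the unit vectors spanning extreme rays of the cones $W_0\cap O$, where $O$ ranges over the closed orthants.

The *ceiling* of a vertex $Q$ is the largest weight that the confidence set allows it to have:
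$$\bar w_{\mathcal C}(Q)=\max\{t\ge0:\ tQ\le P\text{ entrywise for some }P\in\mathcal C\}\in[0,1].$$
A *candidate* is a kernel $\tilde P=\sum_{i=1}^kt_iQ_i/\sum_it_i$, where $k\le d$, $Q_i\in\mathcal V$, and $t_i=l_i\eta^3\bar w_{\mathcal C}(Q_i)>0$ with $l_i\in\{1,\dots,\eta^{-3}\}$.

Given a candidate $\tilde P$ and a vector $v\in W_0$, define
$$q_v(x)=\sum_{e\in x}\psi(\tilde P_e,v_e),\qquad\Phi(v)=\max_{\pi\text{ clocked}}U_{\tilde P}^\pi(q_v).$$
For $g\in\mathcal G$, the map $t\mapsto\Phi(tg)$ on $[0,\infty)$ is continuous, nondecreasing, and zero at $0$. If it reaches $c_1\alpha$, the *probe* of $(\tilde P,g)$ is a maximizing policy at the first such $t$. Thus a probe exposes the smallest perturbation along $g$ that any clocked policy can feel. The set $\Pi(\mathcal C)$ consists of the probes of all candidates and circuits.

By Lemma D.3, $|\Pi(\mathcal C)|\le2N^d\cdot d(N^dR^{27})^d$. Hence
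$$2^{-J}|\Pi(\mathcal C)|\le\delta/(8d).\tag{4}$$

**Covering the probes.** There are too many probes to run them all. We run a random sample and discard the probes that it makes redundant, in the spirit of Clarkson (1995) and Cohen et al. (2015).

Let $\mathrm{Fit}(\mathcal C,B,\delta')$ denote maximum likelihood, on the retained transitions, over a maximal $\delta'^2/(7B)$-separated subset of $\mathcal C$. Separation is measured in the norm $\max_e|v_e|/(\overline{\mathcal C}_e-\underline{\mathcal C}_e)$, where the maximum is over edges with nonzero denominator.

> **Algorithm 2:** $\mathrm{Cover}(\mathcal C,\Pi)$
>
> Repeat the following round $J$ times, or until $\Pi$ is empty. Then return $\mathcal C$.
> 1. For $i=0,1,2$:
>    - Collect a new batch of $m$ runs, each under an independent uniform policy from $\Pi$.
>    - If $i=0$, retain all steps and let $\check P$ be the empirical kernel of the batch.
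>    - If $i\ge1$, retain step $h$ of a run when $\sum_{t\le h}u_{\mathcal C}(x_t)\le\beta_{i-1}$, and let $\check P=\mathrm{Fit}(\mathcal C,m\beta_{i-1},\delta')$.
>    - With $n$ the retained counts of the batch, set $\mathcal C\leftarrow\{P\in\mathcal C:\langle n,D(P,\check P)\rangle\le\beta_i\}$.
> 2. Delete from $\Pi$ every $\pi$ with $\max_{P\in\mathcal C}U_P^\pi(u_{\mathcal C})\le\alpha$.

**Charts.** A *chart* of $\mathcal C$ consists of a kernel $P^0\in\mathcal C$ and vectors $\varphi_e\in\mathbb R^d$, with $\sum_{e\in x}\varphi_e=0$ for all $x$, such that:

1. Every $P\in\mathcal C$ has the form $P_e=P_e^0+\langle\varphi_e,\xi_P\rangle$ with $\|\xi_P\|\le1$.
2. The function $f(x)=\sum_{e\in x}\psi(P^0_e,\|\varphi_e\|)$ satisfies $U_{P^0}^\pi(f)\le\rho$ for every $H$-step policy $\pi$.

By (3), $u_{\mathcal C}\le8f$. Call an edge *reliable* if $P_e^0>0$ and $\|\varphi_e\|\le P_e^0/2$. Put $y_e=\varphi_e/P_e^0$ on reliable edges and $y_e=0$ elsewhere. The matrix $F(x)=\sum_{e\in x}P_e^0y_ey_e^\top$ satisfies $\operatorname{tr}F(x)\le\frac32f(x)$.

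Let $\sigma=10^{-3}/d$. Step $h$ of an episode is *kept* if all earlier steps are kept and used reliable edges, and
$$\sum_{t\le h}f(x_t)\le\sigma,\qquad\Big\|\sum_{t<h}y_{e_t}\Big\|\le1,\qquad\sum_{t<h}\|y_{e_t}\|^2\le1.$$
This is decided before $s_{h+1}$ is seen. Let $F^\pi=\mathbb E_{P^0}^\pi\sum_{h\text{ kept}}F(x_h)$.

**Weighted regression.** Let $\ell=\lceil c_2d/\varepsilon^2\rceil$. The matrices $F^\pi$ form a compact convex set. Let the policy $\mu$ maximize $\log\det(\mathbf I+\ell F^\mu)$, and put $\Sigma_0=\mathbf I+\ell F^\mu$. As in Kiefer and Wolfowitz (1960), first-order optimality gives
$$\operatorname{tr}(\Sigma_0^{-1}F^\pi)\le\operatorname{tr}(\Sigma_0^{-1}F^\mu)\le d/\ell\qquad\text{for all }\pi.\tag{5}$$

Run $\mu$ for $\lceil c_2(\min\{d,\log N\}+\log\frac1\delta)\rceil$ blocks of $\ell$ episodes. In each block, summing over its kept steps, compute
$$\Lambda=\mathbf I+\sum_tF(x_t),\qquad\hat\xi=\Lambda^{-1}\sum_t\Big(y_{e_t}-\sum_{e\in x_t}P_e^0y_e\Big).$$
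Let $\hat v_e$ be the median of $\langle\varphi_e,\hat\xi\rangle$ over the blocks. Output any $\hat P\in\mathcal C$ satisfying
$$|\hat P_e-P_e^0-\hat v_e|\le70\|\varphi_e\|_{\Sigma_0^{-1}}\qquad\text{for all }e.\tag{6}$$

**Computational complexity.** Our guarantee is statistical. The algorithm enumerates $R^{O(d^2)}$ probes and solves nonconvex problems. We do not claim that it is computationally efficient.

## 5 Main Results

### 5.1 Upper Bounds

**Theorem 5.1.** *For every linear mixture MDP and every horizon $H$, Algorithm 1 uses*
$$O\left(\frac{d\big(\min\{d,\log SA\}+\log(1/\delta)\big)}{\varepsilon^2}+\frac{d^{10}L\,\iota}\varepsilon\right)$$
*episodes, where $L=\log\frac{SA}{\varepsilon\delta}$, $\iota=\log\frac{dL}{\varepsilon\delta}$, and the hidden constant is absolute. With probability at least $1-\delta$,*
$$\sup_\pi\mathrm{TV}\big(\mathbb P_{\hat P}^\pi,\mathbb P_{P^*}^\pi\big)\le\varepsilon.$$

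On this event, the value of every policy for every reward is estimated within $\varepsilon$. This gives the reward-free guarantee.

**Corollary 5.2.** *With probability at least $1-\delta$, the planning phase returns a $2\varepsilon$-optimal policy simultaneously for all rewards satisfying Assumption 3.2.*

**Remark 5.3.** For constant $\delta$, the leading term matches, up to a constant, the $\Omega(d^2\varepsilon^{-2})$ lower bound of Zhang, Zhang and Gu (2023), whose instances have $A=2^{d-1}$. A tabular MDP is a linear mixture MDP with $d=S^2A$. In that case the leading term matches the $\Omega(S^2A\varepsilon^{-2})$ lower bound of Jin et al. (2020) up to $\log SA$. We have not optimized the exponent $10$.

The same warm-up also removes the horizon from regret.

**Corollary 5.4.** *For a known reward satisfying Assumption 3.2, there is an algorithm whose expected regret over $K\ge5$ episodes is $O\big(d^5\sqrt{K\log(SAK)}\,\log K\big)$ for every $H$.*

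### 5.2 Lower Bounds

**Theorem 5.5.** *Let $A\ge2$, $H\ge128$, $\varepsilon\le1/4$ and $\delta\le1/1500$. There is a class of linear mixture MDPs with $d=S=3$ and bounded features and parameters, together with one known reward, such that finding an $\varepsilon$-optimal policy with probability $1-\delta$ requires $\Omega(\varepsilon^{-1}\log\min\{A,H\})$ episodes.*

**Remark 5.6.** Fix $d\ge3$ and small $\varepsilon,\delta$. Over all horizons and all linear mixture MDPs with $SA\le n$, the minimax number of episodes is $\Omega(\log n)$ and $O(\log n\log\log n)$.

## 6 Proof Sketch of Theorem 5.1

The theorem follows from four lemmas, which are proved in full in the appendices. The first says that Cover handles all the probes while running few of them.

**Lemma 6.1.** *With probability at least $1-\delta/2$, we have $P^*\in\mathcal C$ throughout, and every epoch ends with $U_{P^*}^\pi(u_{\mathcal C})\le\alpha$ for all probes $\pi$ of that epoch.*

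The second lemma passes from the probes to all policies, and it is the heart of the argument. Write $P^*$ as a mixture of at most $d$ vertices. If a weight is within a polynomial factor of its ceiling, the grid of candidates approximates it in relative terms. We call such a weight *resolved*.

In some epoch no new weight becomes resolved. At the end of that epoch, every edge on which the unresolved weights matter still has a wide confidence interval. So the error from ignoring these weights is dominated by the width, and the probes of the candidate that ignores them are enough. The argument counts resolved weights instead of covariance doublings, which is why $H$ does not appear.

**Lemma 6.2.** *On the event of Lemma 6.1, the final set $\mathcal C$ has a chart.*

The last two lemmas hold for any chart of a set $\mathcal C$ containing $P^*$.

**Lemma 6.3.** *For all $P,Q\in\mathcal C$ and every policy $\pi$:*

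*(a) $\frac18F^\pi\preceq\mathbb E_P^\pi\sum_{h\text{ kept}}F(x_h)\preceq3F^\pi$.*

*(b) $\mathrm{TV}(\mathbb P_P^\pi,\mathbb P_Q^\pi)\lesssim\|\xi_P-\xi_Q\|_{F^\pi}+d\rho$.*

**Lemma 6.4.** *With probability at least $1-\delta/2$, the kernel $P^*$ satisfies (6).*

**Proof of Theorem 5.1.** The number of episodes follows from the parameter choices. On the events of Lemmas 6.1 and 6.4, $\hat P$ exists and $|\hat P_e-P_e^*|\le140\|\varphi_e\|_{\Sigma_0^{-1}}$ for every edge. Therefore
$$\|\xi_{\hat P}-\xi_{P^*}\|_{F(x)}^2=\sum_{e\in x\text{ reliable}}\frac{(\hat P_e-P_e^*)^2}{P_e^0}\le140^2\operatorname{tr}(\Sigma_0^{-1}F(x)).$$
Lemma 6.3(b) and (5) give $\mathrm{TV}(\mathbb P^\pi_{\hat P},\mathbb P^\pi_{P^*})\lesssim\sqrt{d/\ell}+d\rho\le(c_2^{-1/2}+c_0)\varepsilon$. The choice of $c_0$ and $c_2$ completes the proof. ∎

## 7 Conclusion

Finite linear mixture MDPs can be explored, simulated and optimized with a number of episodes that does not depend on the horizon. The price is a logarithm of the number of states and actions, and this price is necessary. It remains open to reduce the factor $d^{10}$, to remove the factor $\log\log SA$, and to obtain the guarantee in polynomial time.

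## Appendix A. Proofs Omitted from Sections 5 and 6

We use four lemmas, which are proved in Appendix B.

**Lemma A.1 (Change of kernel).** *For an $H$-step policy, $D(\mathbb P_P^\pi,\mathbb P_Q^\pi)\lesssim U_P^\pi(D(P,Q))$. For an $H$-step or clocked policy and any $q\ge0$, $U_Q^\pi(q)\lesssim U_P^\pi(q+D(P,Q))$.*

**Lemma A.2 (Clocks).** *Let $P,Q$ be kernels and let $q\ge0$.*

*(a) $\Pr(T>H)\le R^{-2}$.*

*(b) Every $H$-step policy $\pi$ satisfies $U_P^\pi(q)\le\max_{\pi'\text{ clocked}}U_P^{\pi'}(q)+1/R$.*

*(c) If $\exp(-R^{-8})P\le Q\le\exp(R^{-8})P$ entrywise, then $U_Q^\pi(q)\le2U_P^\pi(q)$ for every clocked $\pi$.*

*(d) For $m$ runs of fixed clocked policies under $P^*$, the counts $n$ and the empirical kernel $\check P$ satisfy $\langle n,D(P^*,\check P)\rangle\le\beta_0$ with probability at least $1-6R^{-2}$.*

**Lemma A.3 (Fitting).** *Fix a compact $\mathcal C\subseteq\mathcal P$ containing $P^*$, and let $B\ge1$ and $\delta'\le1/21$. Suppose that transitions are collected adaptively, that retention is decided before the next state is seen, and that the retained counts satisfy $\langle n,u_{\mathcal C}\rangle\le B$ on every path. Then, with probability at least $1-2\delta'$, the kernel $\check P=\mathrm{Fit}(\mathcal C,B,\delta')$ satisfies $\langle n,D(P^*,\check P)\rangle\le20d\log(B/\delta')$.*

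**Lemma A.4 (A fresh run).** *Let $n_0,\dots,n_m$ be i.i.d. count vectors, let $\beta>0$, and let $\mathcal B=\{P\in\mathcal P:\sum_{k=1}^m\langle n_k,D(P,P^*)\rangle\le\beta\}$. Then $\mathbb E\min\{1,\langle n_0,u_{\mathcal B}\rangle/\beta\}\lesssim d/m$.*

### A.1 Proof of Lemma 6.1

We analyze the process in which every run lasts its full $T$ steps. By Lemma A.2(a), it agrees with the real process except with probability $K_0R^{-2}$. By Lemmas A.2(d) and A.3, the probability that $P^*$ is ever removed is at most $6K_0R^{-2}+4dJ\delta'$. These probabilities total at most $\delta/4$.

Fix a round and condition on its past. Let $\mathcal C_i$ be the confidence set after batch $i$. Let $\tau$ be an independent run under a uniform policy from the current $\Pi$, and define
$$a_i=\mathbb E\big[\mathbf 1\{P^*\in\mathcal C_i\}\min\{1,u_{\mathcal C_i}(\tau)/\beta_i\}\big].$$
If $P^*\in\mathcal C_i$, the triangle inequality places $\mathcal C_i$ inside the set $\mathcal B$ of Lemma A.4 for batch $i$ with radius $4\beta_i$. Hence $a_0\lesssim d/m$.

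For $i\ge1$, condition on $\mathcal C_{i-1}$ and apply the retention rule of batch $i$ to $\tau$ as well. The $m+1$ retained count vectors are then i.i.d. All of $\tau$ is retained unless $u_{\mathcal C_{i-1}}(\tau)>\beta_{i-1}$. So Lemma A.4 gives $a_i\le a_{i-1}+O(d/m)$, and thus $a_2\lesssim d/m$.

When $P^*\in\mathcal C_2$, Lemma A.1 gives $\max_{P\in\mathcal C_2}U_P^\pi(u_{\mathcal C_2})\lesssim U_{P^*}^\pi(u_{\mathcal C_2})$. Applying Markov's inequality over the uniform choice of $\pi$,
$$\mathbb E\big[\mathbf 1\{P^*\in\mathcal C_2\}\cdot(\text{fraction of }\Pi\text{ that survives})\big]\lesssim\frac{\beta_2a_2}\alpha\lesssim\frac{d\beta_2}{m\alpha}.$$
By the choice of $c_2$, this expectation is at most $1/2$.

Iterate over the $J$ rounds and use (4). The probability that an epoch ends with $P^*\in\mathcal C$ and $\Pi\ne\emptyset$ is at most $\delta/(8d)$. While $P^*\in\mathcal C$, a deleted policy satisfies $U^\pi_{P^*}(u_{\mathcal C})\le\alpha$ at deletion, and widths only decrease. A union bound over the epochs finishes the proof. ∎

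### A.2 Proof of Lemma 6.2

**Step 1: a stable epoch.** By Carathéodory's theorem, $P^*=\sum_jw_jQ_j$ is a convex combination of at most $d$ vertices, with all $w_j>0$. Since $P^*\in\mathcal C$, we always have $w_j\le\bar w_{\mathcal C}(Q_j)\le1$.

Call $j$ *resolved* if $w_j\ge\eta^2\bar w_{\mathcal C}(Q_j)$. Ceilings only decrease, so a resolved index stays resolved. The largest weight is at least $1/d$, so it is resolved from the start. Hence one of the $d$ epochs has the same resolved set $I$ at its beginning and its end. Let $\mathcal C$ be the confidence set at the end of that epoch, and let $u=u_{\mathcal C}$.

**Step 2: a good candidate.** For $i\in I$, round $w_i$ down to a point $t_i$ of the grid used in this epoch. The spacing is at most $\eta w_i$, so $t_i\ge(1-\eta)w_i$. The unresolved weights total at most $d\eta^2$, so $\sum_{i\in I}t_i\in[1-2\eta,1]$. The resulting candidate $\tilde P$ therefore satisfies
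$$(1-2\eta)\tilde P\le\sum_{i\in I}w_iQ_i\le(1+2\eta)\tilde P.\tag{7}$$

Let $\nu_e=\max_{j\notin I}w_jQ_{j,e}$, where an empty maximum is $0$. Let $\mathcal E=\{e:\nu_e>\eta\tilde P_e\}$. By (7), $\tilde P_e\le2P_e^*$ on all edges, and $P^*_e\le2\tilde P_e$ for $e\notin\mathcal E$.

Each $j\notin I$ is still unresolved at the end of the epoch, so $\overline{\mathcal C}_e\ge\bar w_{\mathcal C}(Q_j)Q_{j,e}\ge\eta^{-2}w_jQ_{j,e}$. For $e\in\mathcal E$, this gives
$$P_e^*\le(2/\eta+d)\nu_e\le3\eta\,\overline{\mathcal C}_e\le\overline{\mathcal C}_e/4.$$
Since $\underline{\mathcal C}_e\le P_e^*$, we obtain
$$\Big(\overline{\mathcal C}_e^{1/2}-\underline{\mathcal C}_e^{1/2}\Big)^2\ge\overline{\mathcal C}_e/4\ge P_e^*\qquad(e\in\mathcal E).\tag{8}$$

**Step 3: the candidate can stand in for $P^*$.** Put $\omega_e=\mathbf 1\{e\in\mathcal E\}\sum_{j\notin I}w_jQ_{j,e}$ and $\omega(x)=\sum_{e\in x}\omega_e\le d\eta^2$. Define the kernel $P_e^\dagger=(P_e^*-\omega_e)/(1-\omega(x))$ for $e\in x$.

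By (7) and the definition of $\mathcal E$,
$$(1-2\eta)\tilde P_e\le P_e^*-\omega_e\le(1+(d+2)\eta)\tilde P_e.$$
So Lemma A.2(c) applies to $P^\dagger$ and $\tilde P$ in both directions. Also, (8) gives $D_x(P^*,P^\dagger)\le2\omega(x)\le2u(x)$. Combining these facts with Lemma A.1, every clocked $\pi$ and every $q\ge0$ satisfy
$$U_{\tilde P}^\pi(q)\lesssim U_{P^*}^\pi(q+u),\qquad U_{P^*}^\pi(q)\lesssim U_{\tilde P}^\pi(q+u).\tag{9}$$

**Step 4: every remaining error is a sum of harmless circuits.** Define $q_v$ and $\Phi$ using this $\tilde P$. Let $P\in\mathcal C$. By Lemma D.3, $P-P^*$ is a sum of at most $d$ vectors $v=tg$, where $g\in\mathcal G$, $t>0$, and $|v_e|\le|P_e-P_e^*|$ for all $e$. Fix one such $v$.

For $e\notin\mathcal E$, (2) gives $\psi(\tilde P_e,v_e)\le2\psi(P_e^*,P_e-P_e^*)\le8(\sqrt{P_e}-\sqrt{P_e^*})^2$. For $e\in\mathcal E$, we have $\psi(\tilde P_e,v_e)\le|v_e|\le\overline{\mathcal C}_e$, and (8) applies. Hence $q_v\le8u$.

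Suppose that $\Phi(v)>c_1\alpha$. Then $(\tilde P,g)$ has a probe $\pi$, defined at some scale $t'\le t$. By (9) and Lemma 6.1,
$$c_1\alpha=U_{\tilde P}^\pi(q_{t'g})\le U_{\tilde P}^\pi(8u)\lesssim U_{P^*}^\pi(u)\le\alpha.$$
The implied constant does not involve $c_1$, so this is a contradiction when $c_1$ is large. Thus $v$ belongs to the compact set
$$\mathcal Q=\{tg:\ g\in\mathcal G,\ t\ge0,\ \|tg\|_\infty\le1,\ \Phi(tg)\le c_1\alpha\}.$$

**Step 5: the chart.** Choose a basis $b_1,\dots,b_k\in\mathcal Q$ of the span of $\mathcal Q$ with maximum volume. By Cramer's rule, every element of $\mathcal Q$ has coefficients in $[-1,1]$ in this basis. (This is the barycentric spanner of Awerbuch and Kleinberg, 2008.) So the coefficient vector of each $P-P^*$ has Euclidean norm at most $d^{3/2}$.

Take $P^0=P^*$ and $\varphi_e=d^{3/2}(b_{1,e},\dots,b_{k,e},0,\dots,0)$. Then $\sum_{e\in x}\varphi_e=0$, and the first chart property holds. By (2) and (3),
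$$f\le2d^3\sum_{i=1}^kq_{b_i},\qquad u\le8f.$$
For every clocked $\pi$, (9) and subadditivity now give
$$U_{P^*}^\pi(f)\lesssim U_{\tilde P}^\pi(f)\lesssim d^3\sum_i\Phi(b_i)\le c_1d^4\alpha=c_1c_0\rho.$$
Since $1/R\le\alpha$ and $c_0$ is small, Lemma A.2(b) gives the second chart property. Later confidence sets are subsets of $\mathcal C$ that contain $P^*$, so the same chart serves for them. ∎

### A.3 Proof of Lemma 6.3

(a) If step $h$ is kept, the likelihood ratio of $P$ to $P^0$ on the history up to $x_h$ is $\prod_{t<h}(1+z_t)$, where $z_t=\langle y_{e_t},\xi_P\rangle$. Here $|z_t|\le1/2$, $|\sum z_t|\le1$ and $\sum z_t^2\le1$. Since $z-z^2\le\log(1+z)\le z$ for $|z|\le1/2$, the ratio lies in $[1/8,3]$. Summing over $h$ proves (a).

(b) An unreliable edge has $P_e^0\le2\|\varphi_e\|$, and hence $\|\varphi_e\|\le3\psi(P_e^0,\|\varphi_e\|)$. Therefore, for every $P\in\mathcal C$,
$$\sum_{e\in x\text{ unreliable}}\|\varphi_e\|\le3f(x),\qquad\sum_{e\in x\text{ unreliable}}P_e\le9f(x).\tag{10}$$

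We first bound the probability under $P^0$ that some step is not kept. The chart property gives $\mathbb E\sum_{\text{kept}}f(x_h)\le\mathbb E\min\{1,f(\tau)\}\le2\rho$. There are four possible causes.

- The event $f(\tau)>\sigma$ has probability at most $2\rho/\sigma\lesssim d\rho$.
- A kept step uses an unreliable edge with probability at most $18\rho$, by (10).
- The sum $\sum_{\text{kept}}\|y_{e_h}\|^2$ has mean at most $3\rho$, so it exceeds $1$ with probability at most $3\rho$.
- Since $\sum_{e\in x}\varphi_e=0$, (10) shows that the conditional mean of $y_{e_h}$ has norm at most $3f(x_h)$. So $\sum_{\text{kept}}y_{e_h}$ is a drift of norm at most $3\sigma\le1/2$ plus a martingale with second moment at most $3\rho$. Its norm exceeds $1$ with probability at most $12\rho$.

The total is $O(d\rho)$. By (2), $D(P^0,P)\le2f$. So Lemma A.1 and (1) give the same $O(d\rho)$ bound under every $P\in\mathcal C$.

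For each $x$ with $f(x)\le\sigma$, let $P'(\cdot|x)$ be the distribution that equals $Q$ on unreliable edges and is proportional to $P$ on reliable edges. By (10), it is well defined and within $9f(x)$ of $P(\cdot|x)$ in total variation.

Let $a$ and $b$ be the vectors $(\sqrt{Q_e})$ and $(\sqrt{P_e})$ over the reliable edges of $x$. On these edges $P_e,Q_e\ge P_e^0/2$, so
$$D_x(Q,P')=\Big\|a-\tfrac{\|a\|}{\|b\|}b\Big\|^2\le4\|a-b\|^2\le2\|\xi_P-\xi_Q\|^2_{F(x)}.$$

Let $\mathbb M$ be the trajectory law that uses $P'$ on kept steps and $Q$ on all others. Lemma D.1 and part (a) give $D(\mathbb P_Q^\pi,\mathbb M)\lesssim\|\xi_P-\xi_Q\|_{F^\pi}^2$. A stepwise coupling, followed by Lemma A.1, gives
$$\mathrm{TV}(\mathbb P_P^\pi,\mathbb M)\le9\,\mathbb E_P^\pi\sum_{\text{kept}}f(x_h)+\mathbb P_P^\pi(\text{some step is not kept})\lesssim d\rho.$$
The triangle inequality proves (b). ∎

### A.4 Proof of Lemma 6.4

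Consider one block, and write $\xi^*=\xi_{P^*}$ and $\Sigma=\mathbb E\Lambda$. Lemma 6.3(a) gives $\Sigma\succeq\Sigma_0/8$.

Each summand in the definition of $\hat\xi$ has conditional mean $F(x_t)\xi^*$ and conditional covariance at most $\frac32F(x_t)$. Hence $\hat\xi-\xi^*=\Lambda^{-1}(Z-\xi^*)$, where $Z$ is a martingale sum with $\mathbb EZ=0$ and $\mathbb EZZ^\top\preceq\frac32(\Sigma-\mathbf I)$. Since $\|\xi^*\|\le1$, the vector $\zeta=\Sigma^{-1/2}(Z-\xi^*)$ satisfies $\mathbb E\zeta\zeta^\top\preceq\frac32\mathbf I$.

Let $E=\Sigma^{-1/2}\Lambda\Sigma^{-1/2}-\mathbf I$. It is a sum of $\ell$ independent centered copies of a matrix $X\succeq0$ with $\|X\|\le\frac32\sigma$ and $\ell\,\mathbb EX\preceq\mathbf I$. Therefore $\mathbb EE^2\preceq\ell\,\mathbb EX^2\preceq\frac32\sigma\mathbf I$.

Fix an edge $e$ and put $a=\Sigma^{-1/2}\varphi_e$. Then
$$\langle\varphi_e,\hat\xi-\xi^*\rangle=a^\top\zeta-(Ea)^\top(\mathbf I+E)^{-1}\zeta.$$
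By Markov's inequality, each of the following holds with probability at least $0.99$:
$$\operatorname{tr}E^2\le\tfrac14,\qquad(a^\top\zeta)^2\le150\|a\|^2,\qquad\|Ea\|^2\le150\sigma\|a\|^2,\qquad\|\zeta\|^2\le150d.$$
So with probability at least $0.96$, we have $|\langle\varphi_e,\hat\xi-\xi^*\rangle|\le22\|a\|\le70\|\varphi_e\|_{\Sigma_0^{-1}}$.

The sets $\{z\in\mathbb R^d:|\langle\varphi_e,z\rangle|>70\|\varphi_e\|_{\Sigma_0^{-1}}\}$ form a family of at most $N$ unions of two halfspaces. Its VC dimension is $O(\min\{d,\log N\})$. By Lemma D.4, with probability at least $1-\delta/2$, every edge has a strict majority of accurate blocks. Then all the medians are accurate. ∎

### A.5 Proof of Corollary 5.4

Take $\varepsilon=d^5\sqrt{\log(SAK)/K}$ and $\delta=1/K$. If $\varepsilon>1/2$ the claim is trivial. Otherwise $L\lesssim\log(SAK)$ and $\iota\lesssim\log K$. Run the warm-up and choose a chart.

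Before each later episode $k$, let $n_k$ count the kept steps since the warm-up, and put $\Lambda_k=\mathbf I+\sum_xn_k(x)F(x)$. Let $\check P_k=\mathrm{Fit}(\mathcal C,K,K^{-2})$ on these steps. Lemma A.3 applies because $u_{\mathcal C}\le8f$ and $8\sigma\le1$. With $\beta=60d\log K$, choose $(P_k,\pi_k)$ to maximize $\mathbb E_P^\pi r$ over all policies and all $P\in\mathcal C$ with $\langle n_k,D(P,\check P_k)\rangle\le\beta$. Play $\pi_k$.

Except with probability $O(1/K)$, the warm-up succeeds and $P^*$ is always feasible. On reliable edges every kernel in $\mathcal C$ is at most $\frac32P^0_e$, so $\|\xi_P-\xi_Q\|_{F(x)}^2\le6D_x(P,Q)$. Hence $\|\xi_{P_k}-\xi_{P^*}\|_{\Lambda_k}^2\le24\beta+4$. By optimism and Lemma 6.3(b), the regret of episode $k$ is
$$O\Big(\sqrt{\beta\operatorname{tr}(\Lambda_k^{-1}F^{\pi_k})}+\varepsilon\Big).$$

Each increment $\Lambda_{k+1}-\Lambda_k$ has trace at most one. Therefore $\operatorname{tr}(\Lambda_k^{-1}(\Lambda_{k+1}-\Lambda_k))\le2\log(\det\Lambda_{k+1}/\det\Lambda_k)$, and these terms sum to at most $2d\log(1+K)$. By Lemma 6.3(a) and Cauchy–Schwarz, the expected regret is $O(K_0+d\sqrt K\log K+\varepsilon K)$. This is the stated bound. ∎

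## Appendix B. Proofs of the Lemmas in Appendix A

### B.1 Proof of Lemma A.1

Put $q_0=D(P,Q)$. Let $\mathbb M$ be the law that uses $Q$ at step $h$ if $\sum_{t\le h}q_0(x_t)\le1$, and $P$ otherwise. Lemma D.1 gives $D(\mathbb P_P^\pi,\mathbb M)\le7\,\mathbb E_P^\pi\min\{1,q_0(\tau)\}$.

The laws $\mathbb M$ and $\mathbb P_Q^\pi$ agree on trajectories with $q_0(\tau)\le1$. So by (1),
$$D(\mathbb M,\mathbb P_Q^\pi)\le2\,\mathbb M(q_0(\tau)>1)\le4\,\mathbb P_P^\pi(q_0(\tau)>1)+4D(\mathbb P_P^\pi,\mathbb M).$$
The triangle inequality proves the first claim, and (1) then proves the second. The constants do not depend on the number of steps. For a clocked policy, condition on the clock and average. ∎

### B.2 Proof of Lemma A.2

If $M=H$, parts (a) and (b) are immediate, because a deterministic Markov policy maximizes $U_P^\pi(q)$. For these two parts we therefore assume $H>2R^6$.

(a) The length $T$ is a sum of $M$ independent geometric variables. It has mean $(1-R^{-2})H$ and variance at most $H^2/M$. Let $H'=\lceil(1-2R^{-2})H\rceil$. Chebyshev's inequality gives $\Pr(H'\le T\le H)\ge1-R^{-2}$.

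(b) View $U_P^\pi(q)$ as the probability that an alarm rings, where each visit to $x$ triggers it with probability $1-\exp(-q(x))$. The optimal $k$-step probabilities satisfy $V_0=0$ and
$$V_{k+1}(s)=\max_a\Big[1-\exp(-q(s,a))+\exp(-q(s,a))\sum_{s'}P(s'|s,a)V_k(s')\Big].$$
They increase with $k$ and lie in $[0,1]$, so $\sum_k\|V_{k+1}-V_k\|_\infty\le S$. The recursion is nonexpansive, so these norms are nonincreasing. Hence $\|V_{k+1}-V_k\|_\infty\le S/(k+1)$, and $V_H-V_{H'}\le4SR^{-2}$.

With the clock included, maximizing the alarm probability is a reachability problem in a finite MDP on (state, phase) in which every policy terminates. A stationary deterministic policy is optimal among all policies (Puterman, 1994), and such a policy is a clocked policy. Playing the optimal $H'$-step policy achieves at least $V_{H'}(s_1)-R^{-2}$. The total loss is at most $(4S+1)R^{-2}\le1/R$.

(c) Under a clocked policy, (state, phase) is a Markov chain with $SM\le2R^7$ transient states and two absorbing states, "alarm" and "end of run". Its transition probabilities under $P$ and $Q$ agree within a factor $\exp(R^{-8})$. By Lemma D.2, the alarm probabilities agree within a factor $\exp(2SMR^{-8})\le2$.

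(d) Let $\Gamma=R^9$. Consider one run and one (state, phase). There are $mSM$ such choices, and each determines a pair $x$. Conditional on being nonzero, the number of visits is geometric with a deterministic mean $\bar n\ge1$. So, except with probability $2/\Gamma$, it is zero or lies in $[\bar n/\Gamma,\Gamma\bar n]$.

Generate the successors of each pair $x$ in advance as an i.i.d. sequence. Let $N_e(j)$ count the edge $e$ among the first $j$ draws, and put
$$\chi_x(j)=\sum_{e\in x:\,P_e^*>0}\frac{(N_e(j)-jP_e^*)^2}{P_e^*}.$$
This is a nonnegative submartingale with mean at most $jS$. For each choice above, Doob's inequality gives $\max_{j\le mM\Gamma\bar n}\chi_x(j)\le SmM\Gamma^2\bar n$, except with probability $1/\Gamma$. The total failure probability is at most $3mSM/\Gamma\le6R^{-2}$.

The count $n(x)$ is a sum of at most $mM$ of these visit numbers. If it is positive, consider the largest of them. Its $\bar n$ satisfies $\bar n/\Gamma\le n(x)\le mM\Gamma\bar n$. Hence
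$$n(x)D_x(P^*,\check P)\le\chi_x(n(x))/n(x)\le SmM\Gamma^3.$$
Summing over $x$ gives at most $NmM\Gamma^3\le R^{35}$. ∎

### B.3 Proof of Lemma A.3

Let $t=\delta'^2/(7B)$, and let $\mathcal N$ be the separated set. The set $\mathcal C$ has diameter at most one in the chosen norm, so a volume argument gives $|\mathcal N|\le(3/t)^d$. By maximality, some $P'\in\mathcal N$ has $|P_e'-P_e^*|\le t(\overline{\mathcal C}_e-\underline{\mathcal C}_e)$ for all $e$.

Increments of the square root are largest at the left end of an interval, and $z\mapsto(\sqrt{p+z}-\sqrt p)^2$ is convex and vanishes at $0$. Hence $D(P',P^*)\le t\,u_{\mathcal C}$.

Condition on the learner's internal randomness, including the clocks. By Lemma D.1, drawing the retained transitions from $P'$ instead of $P^*$ changes the law of the data by at most $\sqrt{7tB}=\delta'$ in total variation.

Under this modified law, for each $P\in\mathcal N$, the product of $\sqrt{P_e/P'_e}\,\exp(D_x(P,P')/2)$ over retained transitions is a nonnegative supermartingale. The likelihood of $\check P$ is at least that of $P'$. So Markov's inequality and a union bound give $\langle n,D(\check P,P')\rangle\le2\log(|\mathcal N|/\delta')$ with probability at least $1-\delta'$. On this event,
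$$\langle n,D(\check P,P^*)\rangle\le4\log(|\mathcal N|/\delta')+2tB\le20d\log(B/\delta').\qquad∎$$

### B.4 Proof of Lemma A.4

We first prove that, for any fixed count vector $n$ and any $b>0$,
$$\mathcal B'=\{P\in\mathcal P:\langle n,D(P,P^*)\rangle\le b\}\quad\text{satisfies}\quad\langle n,u_{\mathcal B'}\rangle\le64db.\tag{11}$$
The argument is a variant of Lewis weights (Lewis, 1978; Jambulapati et al., 2024).

Put $n_e=n(x)$ for $e\in x$, and consider only edges with $n_e>0$. Parametrize the projection of $W_0$ on these edges as $v_e=\langle a_e,\xi\rangle$, where the $a_e$ span $\mathbb R^k$ and $k\le d$. Discard edges with $a_e=0$, since they have zero width. If $k=0$ there is nothing to prove.

For $X\succeq0$, let $z_e=\|a_e\|_X$. Maximize $\det X$ over the compact set where $\sum_en_e\psi(P_e^*,z_e)\le8kb$. The maximizer is positive definite, and the constraint is tight. Put $G=\sum_en_ea_ea_e^\top/(P_e^*+z_e)$, so that $\operatorname{tr}(XG)=8kb$.

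For $z>0$, the quantity $\partial_z\psi(p,z)/(2z)$ lies between $\frac1{2(p+z)}$ and $\frac1{p+z}$. So the Lagrange condition gives $\frac\lambda2G\preceq X^{-1}\preceq\lambda G$ for some $\lambda>0$. Multiplying the first inequality by $X$ and taking traces gives $\lambda\le1/(4b)$.

If $\|\xi\|_{X^{-1}}=1$, then $|v_e|\le z_e$, and therefore
$$\sum_en_e\psi(P_e^*,v_e)\ge\xi^\top G\xi\ge1/\lambda\ge4b.$$
The left side increases strictly along rays. By (2), it is at most $4b$ when $v=P-P^*$ with $P\in\mathcal B'$. So every such $v$ has $\|\xi\|_{X^{-1}}\le1$, and thus $|v_e|\le z_e$. Now (3) proves (11).

Apply (11) with $n=\sum_{k=0}^mn_k$ and $b=2\beta$. By exchangeability, $\mathbb E\langle n_0,u_{\mathcal B'}\rangle\le128d\beta/(m+1)$.

We claim that $\langle n_0,u_{\mathcal B'}\rangle<\beta$ implies $\mathcal B\subseteq\mathcal B'$. Otherwise, the segment from $P^*$ to a point of $\mathcal B\setminus\mathcal B'$ contains a kernel $P$ with $\langle n,D(P,P^*)\rangle=2\beta$. This $P$ lies in $\mathcal B'$, and it lies in $\mathcal B$ by convexity. So $2\beta\le\beta+\langle n_0,u_{\mathcal B'}\rangle<2\beta$, a contradiction.

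It follows that $\min\{1,\langle n_0,u_{\mathcal B}\rangle/\beta\}\le\langle n_0,u_{\mathcal B'}\rangle/\beta$. Taking expectations proves the lemma. ∎

## Appendix C. Proof of the Lower Bound

The argument resembles logarithmic regret lower bounds in dynamic pricing (Broder and Rusmevichientong, 2012).

**The instances.** Let $A_0=2^b$ be the largest power of two with $A_0\le A$ and $32A_0^2\le H$. Then $b\gtrsim\log\min\{A,H\}$. The actions are $0,\dots,A_0-1$, and any further actions are identified with action $0$.

The states are *start*, *live* and *dead*. From *start*, the agent moves to *live* with probability $4\varepsilon$, and to *dead* otherwise. The state *dead* is absorbing. In instance $i\in\{0,\dots,A_0-1\}$, action $a$ at *live* leads to *dead* with probability
$$\lambda_i(a)=\frac{(a-i)^2}{4A_0^2},$$
and stays at *live* otherwise. The kernel is linear in $\theta=(1,i/A_0,i^2/A_0^2)$, with bounded features. The reward is $1/H$ for each step at *live*.

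**A good policy identifies $i$.** Conditional on entering *live*, an $\varepsilon$-optimal policy stays there for at least $3H/4-1$ steps in expectation. Each action other than $i$ kills with probability at least $1/(4A_0^2)$. So such actions account for at most $4A_0^2\le H/8$ of these steps in expectation. Thus the expected number of plays of $i$ exceeds $H/2$. The same holds when the policy is run with no deaths, and in that run at most one action can have this property.

**Reduction to a sequential game.** Consider an infinite sequence of plays in which action $a$ *fails* with probability $\lambda_i(a)$. A $K$-episode learner defines a strategy for this game. The strategy simulates the learner, using one play for each step at *live*, and afterwards repeats the identified action forever. The simulation has at most $4\varepsilon K$ failures in expectation. With probability at least $1-\delta$, there is no later failure.

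For $j=0,\dots,b-1$, put $\Delta_j=2^j/(2A_0)$ and $n_j=\Delta_j^{-2}$. Let $E_j$ be the event that a failure occurs in the window $(n_j/4,n_j]$. These windows are disjoint, so
$$\sum_j\Pr\nolimits_i(E_j)\le4\varepsilon K+\delta b.\tag{12}$$

**Each window has a failure with constant probability.** Fix $j$, and let $i'$ be $i$ with bit $j$ flipped. We have $|\sqrt{\lambda_i(a)}-\sqrt{\lambda_{i'}(a)}|\le\Delta_j$, and both failure probabilities are at most $1/4$. So one play has Hellinger affinity at least $1-\Delta_j^2$. By induction, the first $n_j$ plays have affinity at least $(1-\Delta_j^2)^{n_j}\ge1/4$ under any strategy.

Let $Y$ be the event that at least half of the actions in the window are at least as far from $i$ as from $i'$. Le Cam's inequality gives $\Pr_i(Y)+\Pr_{i'}(Y^c)\ge\frac12(\frac14)^2=\frac1{32}$.

On $Y$, the hazards $\lambda_i(a_t)$ in the window sum to at least $\frac38n_j\cdot\Delta_j^2/4=\frac3{32}$. Moreover, $\Pr_i(E_j)$ equals the expected sum of these hazards up to and including the first failure in the window. Hence
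$$\Pr\nolimits_i(E_j)\ge\tfrac3{32}\big(\Pr\nolimits_i(Y)-\Pr\nolimits_i(E_j)\big),$$
which gives $\Pr_i(E_j)\ge\frac3{35}\Pr_i(Y)$. The same argument applies to $i'$ and $Y^c$.

Averaged over a uniform $i$, the event $E_j$ therefore has probability at least $3/2240>1/750$. With (12) and $\delta\le1/1500$, this yields $K\ge b/(6000\varepsilon)$, which proves Theorem 5.5. ∎

## Appendix D. Auxiliary Lemmas

**Lemma D.1 (Foster et al., 2024, sharpening Jayram, 2009).** *If $\mathbb P$ and $\mathbb Q$ are laws of a finite sequence $(X_1,\dots,X_n)$, then*
$$D(\mathbb P,\mathbb Q)\le7\,\mathbb E_{\mathbb P}\sum_{t=1}^nD\big(\mathbb P(X_t\in\cdot\mid X_{<t}),\mathbb Q(X_t\in\cdot\mid X_{<t})\big).$$

**Lemma D.2 (Freidlin and Wentzell, 1984, Chapter 6, §3).** *Consider a finite Markov chain with $n$ nonabsorbing states, all transient. The probability of absorption in a given state, from a given nonabsorbing start, is a ratio of two polynomials in the transition probabilities. Both polynomials are homogeneous of degree $n$ and have fixed nonnegative coefficients.*

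**Lemma D.3 (Conformal decomposition; Rockafellar, 1969).** *We have $|\mathcal V|\le N^d$ and $|\mathcal G|\le2N^d$. Every $v\in W_0$ is a sum of at most $d$ vectors $tg$ with $g\in\mathcal G$, $t>0$, and $|tg_e|\le|v_e|$ for all $e$.*

*Proof.* A vertex of $\mathcal P$ is determined by $\dim W_0$ vanishing coordinates. A circuit is determined up to sign by $\dim W_0-1$ vanishing coordinates. For the decomposition, apply Carathéodory's theorem to the pointed cone $W_0\cap O$, where $O$ is an orthant containing $v$. All summands lie in $O$, so there is no cancellation in any coordinate. ∎

**Lemma D.4 (Vapnik and Chervonenkis, 1971).** *For a family of events of VC dimension $k$, a sample of $O(k+\log(1/\delta))$ i.i.d. points estimates all their probabilities within $1/4$, with probability at least $1-\delta$.*
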